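\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\bar{\mathcal{X}}}
\newcommand{\XT}{\mathcal{X}_T}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Value-Function Uncertainties Without a Stability Assumption:\\ A Sharp Depth Threshold for TD Learning and Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty estimates for value functions are often justified by the distribution that a wide neural network reaches under temporal difference (TD) learning. Zanger et al.\ (2025) showed that this distribution is Gaussian, provided that the policy is fixed and that a matrix built from the transitions is positive definite. We show that for ordinary ReLU networks on normalized inputs, depth removes both restrictions. To a finite dataset we attach a number $\U$, its \emph{crowding}, which depends only on the geometry of the inputs. With at least $200\,\U/\sqrt{1-\gamma}$ hidden layers, wide networks converge under semi-gradient TD learning and under Q-learning, whatever the rewards, transitions, policy and coverage. For one-hot inputs, one hidden layer suffices. The threshold is optimal up to an absolute constant: for every $\gamma\ge0.9$ and every $\U>0$, there is a dataset on which infinite-width TD learning diverges at all depths up to a constant multiple of $\U/\sqrt{1-\gamma}$. Above the threshold we determine the limit law. For Q-learning it is a sum of the policy-evaluation Gaussians, each restricted to the cone on which its policy is greedy. As a consequence, the equivalence between universal value-function uncertainties (UVU) and deep ensembles holds without a stability assumption, and it extends to control after an explicit change of the UVU target.
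\end{abstract}

\section{Introduction}

An agent that learns from a fixed dataset needs to know which of its value estimates the data support. A common way to find out is to train several value networks from independent initializations and measure their disagreement \citep{osband2016}. Universal value-function uncertainties \citep[UVU;][]{zanger2025} replace this ensemble by the prediction error of a single model. Their justification is Theorem~1 of \citet{zanger2025}, which gives the Gaussian law of an infinitely wide network after semi-gradient temporal difference (TD) learning.

That theorem presupposes that TD learning is stable. Its proof requires the matrix $\Theta_{\X\X}-\gamma\Theta_{\X'\X}$ to be positive definite, where $\Theta$ is the neural tangent kernel (NTK) and $\X'$ lists the successors of the training inputs $\X$. Off-policy data with gaps, for which uncertainty estimates are most needed, offer no such guarantee. The authors name the design of architectures that guarantee stability as a topic of ongoing research. They also note that their analysis leaves out the Bellman optimality operator, which their experiments use.

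We address both points for standard ReLU networks. Our main result (Theorem~\ref{thm:main}) replaces the stability assumption by an explicit lower bound on the depth, in which neither the transition probabilities nor the rewards appear. It covers every monotone discounted backup, including Q-learning, and identifies the limit law in each case. The convergence is proved at large finite width, for gradient flow and for minibatch updates with a small constant step size. Our second result (Theorem~\ref{thm:lower}) shows that the depth bound is sharp up to an absolute constant, jointly in the input geometry and in the horizon.

The main difficulty is that depth does not make the ReLU kernel diagonally dominant: each off-diagonal entry tends to a quarter of the diagonal. We show that a change of variables absorbs this large shared component. We then show that the remaining interference between inputs may be as large as a multiple of $\sqrt{1-\gamma}$, whereas a direct contraction argument tolerates only a multiple of $1-\gamma$.

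\section{Preliminaries}\label{sec:prelim}

We consider a Markov decision process with discount $\gamma\in(0,1)$. A state $s$, an action $a$ and a policy or task encoding $z$ are represented together by a unit vector $x\in\R^d$. Any input can be brought into this form by the injective map $x\mapsto(x,1)/\sqrt{1+|x|^2}$. The set $\X$ consists of $N$ distinct training inputs. The finite set $\Xb\supseteq\X$ also contains all inputs from which values are bootstrapped, and $\XT$ is a finite set of test inputs. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $q_\X$ for the restriction of a function $q$ to $\X$.

\subsection{Wide ReLU Networks}

A network with $L\ge1$ hidden layers of width $n$ and with $M$ heads is given by
\begin{equation}\label{eq:net}
h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/n}\,\max(z^l,0),\qquad f(x,\theta)=W^{L+1}h^L\in\R^M .
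\end{equation}
All weights are trained, and their initial values $\theta_0$ are independent standard Gaussians. The limiting kernels depend only on the angle $\varphi_0$ between two inputs $x,y$. Define $\Gamma:[0,\pi]\to[0,\pi/2]$ by $\pi\cos\Gamma(\varphi)=\sin\varphi+(\pi-\varphi)\cos\varphi$, and put $\varphi_{l+1}=\Gamma(\varphi_l)$. The prior covariance and the NTK are
\begin{equation}\label{eq:kernels}
\kappa(x,y)=\cos\varphi_L,\qquad
\Theta(x,y)=k_L(\varphi_0):=\sum_{l=0}^{L}\cos\varphi_l\prod_{j=l}^{L-1}\Bigl(1-\frac{\varphi_j}{\pi}\Bigr).
\end{equation}
We use two known facts about the initialization (\citealp{lee2018,jacot2018}; \citealp[Theorem~3.1]{arora2019}). For fixed $L,x,y$ and each head $k$, as $n\to\infty$,
\begin{equation}\label{eq:init}
\langle h^l(x),h^l(y)\rangle\to\cos\varphi_l
\quad\text{and}\quad
\langle\nabla f_k(x,\theta_0),\nabla f_k(y,\theta_0)\rangle\to\Theta(x,y)
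\quad\text{in probability.}
\end{equation}
By the first fact, the initial heads converge in distribution to independent copies of a centered Gaussian process $G$ with covariance $\kappa$.

\subsection{Backups and Semi-Gradient Training}

A \emph{backup} is a map $T:\R^{\Xb}\to\R^{\X}$ that is coordinatewise monotone and satisfies $T(q+b\one)=Tq+\gamma b\one$ for all $b\in\R$. It follows that $\|Tq-Tq'\|\le\gamma\|q-q'\|$. The two main examples are
\begin{align}
Tq&=r+\gamma Pq &&\text{(policy evaluation)},\label{eq:eval}\\
(Tq)_x&=r_x+\gamma\sum_{s'}\hat P(s'\mid x)\max_{a'}q(s',a',z_x) &&\text{(Q-learning)},\label{eq:control}
\end{align}
where $P$ and $\hat P$ are row-stochastic. Soft, robust and minimax Bellman operators are backups too. The setting of \citet{zanger2025} is \eqref{eq:eval} with one successor per input. Repeated observations of an input can be merged by averaging their targets.

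The TD error of $q$ is $\delta_T(q)=Tq-q_\X$. Write $\delta_{k,x}(\theta)$ for the TD error of head $k$ at $x$. We consider two training procedures:
\begin{equation}\label{eq:train}
\dot\theta=\sum_{k}\sum_{x\in\X}\delta_{k,x}(\theta)\nabla f_k(x,\theta),
\qquad\qquad
\theta\leftarrow\theta+\alpha\sum_k\sum_{x\in\text{batch}}\delta_{k,x}(\theta)\nabla f_k(x,\theta).
\end{equation}
The first is semi-gradient flow. In the second, every epoch passes once through $\X$, in arbitrary batches and in any order. Appendix~\ref{app:width} gives the convention at the kink of the ReLU. For policy evaluation we put
\[
A_Pq=q_\X-\gamma Pq,\qquad \Delta_P=A_P\Theta_{\Xb\X}.
\]
The matrix $\Delta_P$ is the one that \citet{zanger2025} assume to be positive definite.

\section{Crowding and the Effect of Depth}\label{sec:crowding}

We define the \emph{crowding} of a dataset as
\begin{equation}\label{eq:crowding}
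\U=\max_{y\in\Xb}\ \sum_{x\in\X\setminus\{y\}}\frac{w(x,y)}{|x-y|}.
\end{equation}
Here $w(x,y)=\langle x,y\rangle$ if all inner products between $\X$ and $\Xb$ are nonnegative, as for pixel or tile encodings, and $w\equiv1$ otherwise. The crowding is always finite. It is at most $N$ divided by the smallest distance between two inputs, and it is zero for one-hot inputs.

Crowding controls the distance of the NTK from a simple form. Let $I$ denote extension by zero from $\X$ to $\Xb$, and let $J$ be the all-ones matrix. Under the depth bound of the next section, Appendix~\ref{app:kernel} shows that
\begin{equation}\label{eq:decomp}
\Theta_{\Xb\X}=a_L\,(I+\rho J+B),\qquad a_L\ge L/2,\quad\rho\ge0,\quad B\ge0\text{ entrywise},\quad\|B\|\le6\pi\,\U/L .
\end{equation}
The three terms act as a lookup table, a bias shared by all inputs, and interference between nearby inputs. As $L\to\infty$ the interference vanishes, but the bias remains: $\frac{4}{3L}\Theta_{\Xb\X}\to I+\frac13J$.

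\subsection{An Example with Five States}

Take five inputs that all transition to the first one, and let $\gamma=0.9$. Then $\frac4{3L}\Delta_P\to I-\gamma P+\frac{1-\gamma}3J$. At the vector $(2,1,1,1,1)$, the quadratic form of this limit equals $8-10.8+1.2<0$. So $\Delta_P$ fails to be positive definite at every large depth, and the squared TD error can increase during training.

Training converges nevertheless. A backup commutes with constant shifts up to the factor $\gamma$, so we may add a time-dependent constant to all values. With the right choice, the shared bias drops out of the updates on $\X$. It reappears at inputs outside the data as a weighted average of past values, and averaging does not expand the maximum norm. What is left is a tabular iteration driven by the interference $B$. Such an iteration amplifies perturbations of its \emph{values} by $1/(1-\gamma)$, but its \emph{TD errors} respond only by a factor of order $1/\sqrt{1-\gamma}$. The interference is proportional to the TD errors, so the smaller factor decides stability.

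\section{What Do Deep Value Networks Converge To?}\label{sec:theory}

In the limits $n\to\infty$ below, the dataset, $L$ and $M$ are fixed. Where training is not uniquely defined, the statements hold for every trajectory. On the exceptional event, $\theta_\infty$ may be defined arbitrarily.

\begin{thm}\label{thm:main}
Let every head of the network \eqref{eq:net} be trained with a backup $T$. Assume one of the following:
\begin{enumerate}
\item[(i)] $L\ge200\,\U/\sqrt{1-\gamma}$, and $T$ is arbitrary;
\item[(ii)] $T$ is given by \eqref{eq:eval}, and all eigenvalues of $\Delta_P$ have positive real part.
\end{enumerate}
Then for every function $q$ there is exactly one $c\in\R^\X$ for which $\Psi_T(q):=q+\Theta_{\cdot\X}\,c$ has zero TD error. Moreover, there is $\alpha_0>0$, independent of $n$, such that the following holds for the flow and for minibatch training with $0<\alpha\le\alpha_0$.
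\begin{enumerate}
\item[(a)] With probability tending to one as $n\to\infty$, the parameters converge exponentially fast to a point $\theta_\infty$ with zero TD error. On $\XT$, the heads $f_k(\cdot,\theta_\infty)$ converge jointly in distribution to $M$ independent copies of $\Psi_T(G)$.
\item[(b)] For policy evaluation, $\Psi_T(G)$ is Gaussian on $\XT$. With $H=\Theta_{\XT\X}\Delta_P^{-1}$, its mean and covariance are
\[
m_P=Hr,\qquad
\Sigma_P=\kappa_{\XT\XT}-HA_P\kappa_{\Xb\XT}-\kappa_{\XT\Xb}A_P^\top H^\top+HA_P\kappa_{\Xb\Xb}A_P^\top H^\top .
\]
\item[(c)] For Q-learning under (i), let $\XT\supseteq\Xb$. For each deterministic policy $\pi$ on the successor pairs $(s',z)$, let $P_\pi$ be its transition matrix. Let $\mathcal C_\pi\subseteq\R^{\XT}$ be the cone of value vectors whose greedy policy is $\pi$, with ties broken in a fixed order. Then for every Borel set $E$,
\[
\mathbb P\bigl(\Psi_T(G)\in E\bigr)=\sum_\pi\mathcal N(m_{P_\pi},\Sigma_{P_\pi})\,(E\cap\mathcal C_\pi).
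\]
\end{enumerate}
\end{thm}

The proof occupies Appendices~\ref{app:kernel}--\ref{app:laws}. Case (ii) is the usual criterion for linear TD learning and follows from positive definiteness. We include it so that, for the networks \eqref{eq:net}, the statement contains Theorem~1 of \citet{zanger2025}, whose formulas are those in (b). The new content is case (i). There the TD errors decay at least as fast as a multiple of $e^{-(1-\gamma)Lt/8}$, where an epoch counts as time $\alpha$.

The law in (c) need not be Gaussian. Take one-hot inputs and a single transition, to a state with two unobserved actions $o_1,o_2$. The learned value is then the sum of a Gaussian and an independent positive multiple of $|G(o_1)-G(o_2)|$, so it is skewed.

We next turn to UVU. It trains an online network $u$ against an independent, frozen random network $g$ of the same architecture, and reports the errors $\epsilon_k=u_k-g_k$. To handle a general backup, first train an independent reference $\bar Q=f(\cdot,\theta)-f(\cdot,\theta_0)$ to convergence with $T$. Then train head $u_k$ with the backup
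\begin{equation}\label{eq:uvu}
T_ku_k=(g_k)_\X+\sqrt2\,\bigl[\,T\bigl(\bar Q+\epsilon_k/\sqrt2\bigr)-T\bar Q\,\bigr].
\end{equation}
For policy evaluation $\bar Q$ cancels, and \eqref{eq:uvu} is the original UVU target. For Q-learning, it is the UVU target at the action $a'$ that maximizes $\bar Q+\epsilon_k/\sqrt2$, plus the term $\sqrt2\gamma\,[\bar Q(s',a',z)-\max_a\bar Q(s',a,z)]$. \citet{zanger2025} already select actions with $Q+\epsilon_k$ in their implementation. Centering the reference, rescaling the error and adding this term make the equivalence exact.

\begin{crl}\label{crl:uvu}
Under the conditions of Theorem~\ref{thm:main}, the converged functions $\bar Q+\epsilon_k/\sqrt2$, $k=1,\dots,M$, have the same joint limit law on $\XT$ as $M$ independently trained value networks. For policy evaluation, $\frac1{2M}\sum_k\epsilon_k(x)^2$ converges in distribution to $\sigma_Q^2(x)\chi^2(M)/M$, where $\sigma_Q^2(x)$ is the variance of $\Psi_T(G)(x)$.
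\end{crl}

One may worry that the depth needed for stability makes the uncertainty uninformative. In fact it converges to the tabular quantity that motivates UVU, the discounted probability of leaving the data.

\begin{crl}\label{crl:exit}
For policy evaluation, let $\tau\in\{0,1,\dots,\infty\}$ be the first time at which the chain with transition matrix $P$ is outside $\X$, and put $\psi(x)=\mathbb E_x[\gamma^\tau]$. For every input $x$,
\[
\lim_{L\to\infty}\sigma_Q(x)=\frac{\psi(x)}{1+\frac13\sum_{y\in\X}(1-\psi(y))}.
\]
\end{crl}

Both corollaries are proved in Appendix~\ref{app:laws}.

\section{How Much Depth Is Necessary?}\label{sec:lower}

The depth in Theorem~\ref{thm:main} cannot be reduced by more than a constant factor. This is so even for policy evaluation on a dataset that contains all of its successors.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. For every $\gamma\in[0.9,1)$ and every $U>0$, there is a policy-evaluation dataset with deterministic transitions, $\Xb=\X$ and crowding $U$, such that $\Delta_P$ has an eigenvalue with negative real part at every depth
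\[
1\le L\le c_*\,U/\sqrt{1-\gamma}.
\]
At these depths and for any rewards, the TD error of the flow at time $t$ converges in distribution, as $n\to\infty$, to $e^{-t\Delta_P}(r-A_PG)$. The norm of this limit grows exponentially in $t$ almost surely.
\end{thm}

The proof is in Appendix~\ref{app:lower}. The dataset is a cycle of length about $2\pi/\sqrt{1-\gamma}$, together with further states that feed into it. The cycle carries a weakly damped oscillation. The further states copy this oscillation with a lag of a quarter period, and generalization by the network feeds it back. All inputs have the same limiting gradient norm, $\Theta(x,x)=L+1$. Hence equalizing gradient norms, which \citet{zanger2025} discuss informally as a route to stability, is not sufficient by itself.

Together, the theorems show that for $\gamma\ge0.9$, the least depth at which wide networks are stable on all datasets of crowding at most $U$ is of order $1+U/\sqrt{1-\gamma}$. This order is the same for policy evaluation and for control, since \eqref{eq:control} with a single action is policy evaluation.

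\section{Related Work}

The closest work is \citet{zanger2025}, which builds on the regression analyses of \citet{jacot2018} and \citet{lee2019}. \citet{zanger2026} develop the corresponding equivalence for random network distillation. Earlier, \citet{ghasemipour2022} computed infinite-width ensemble uncertainties for fitted policy evaluation, assuming $\gamma\|\Theta_{\X'\X}\Theta_{\X\X}^{-1}\|<1$. \citet{starnaud2026} solve the NTK dynamics over finitely many batches with frozen targets. We are not aware of an earlier limit law for Q-learning ensembles on data with gaps, or of an earlier sharp depth threshold for stability.

Off-policy divergence goes back to \citet{baird1995} and \citet{tsitsiklis1997}. Convergence criteria for linear models, including overparameterized ones, are given by \citet{xiao2022}, \citet{che2024} and \citet{wu2025}. The guarantees of \citet{cai2019} and \citet{sirignano2022} for neural Q-learning restrict the sampling policy or the discount. \citet{achiam2019} relate stability to small off-diagonal NTK entries, and \citet{yue2023} and \citet{gallici2024} study normalization layers. A table with a shared bias is closely related to relative Q-learning \citep{devraj2022} and reward centering \citep{naik2024}, whose analyses use constant shifts and assume that every state-action pair is updated.

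Our proofs draw on several existing ideas. The large-depth limit of the ReLU kernel is known \citep{hayou2019,xiao2020}, and \citet{terjek2025} relate its entries to inverse distances. We derive the uniform bounds that we need directly. The two-time recursion in Lemma~\ref{lem:km} comes from the theory of Krasnosel'skii--Mann iterations \citep{baillon1996,cominetti2014}, in particular from the inexact version of \citet{bravo2019}. We solve a discounted form of it that allows dependence on the past. The stability of averaging approximators is due to \citet{gordon1995}. Lemma~\ref{lem:wide} uses the sign-change argument of \citet{allenzhu2019}.

\section{Limitations and Discussion}

We have shown that a depth of order $1+\U/\sqrt{1-\gamma}$ is sufficient, and in the worst case necessary, for wide ReLU value networks to converge on offline data. Above this depth, ensembles and UVU share an explicit limit law for evaluation and for control.

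Our results concern bias-free ReLU networks on unit inputs, with the width tending to infinity at fixed depth. We do not quantify the width or the step size, and we report no experiments. For dense encodings the sufficient depth can be of order $N/\sqrt{1-\gamma}$ or more, which suggests lowering $\U$ through sparse encodings. Theorem~\ref{thm:lower} is a worst-case statement in input dimension $N+3$, and it does not describe a finite network after it has left the kernel regime. We do not treat target networks or online data. Terminal states must be modeled as absorbing states, because masking the bootstrap breaks the shift property of a backup. Finally, distinct inputs carry equal weight in our loss. Unequal weights are known to destabilize a related average-reward algorithm \citep{antrobius2026}, and we leave their effect here open.

\appendix

\section{Theoretical Results}

Throughout this appendix, $\lambda=\sqrt{1-\gamma}$. We treat the kernel first, then the infinite-width dynamics, and then finite networks.

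\subsection{Structure of the Deep ReLU Kernel}\label{app:kernel}

The map $\Gamma$ is increasing, and $0<\Gamma(\varphi)<\varphi$ for $\varphi>0$. For $\varphi\in(0,\pi/2]$, its definition reads
\begin{equation}\label{eq:angle}
\int_{\Gamma(\varphi)}^{\varphi}\sin u\,du=\frac{\sin\varphi}{\pi}\,(1-\varphi\cot\varphi).
\end{equation}
In the integral, $\frac u\varphi\sin\varphi\le\sin u\le\sin\varphi$. The Taylor coefficients of $1-\varphi\cot\varphi$ are nonnegative, so $\varphi^2/3\le1-\varphi\cot\varphi\le4\varphi^2/\pi^2$. Hence $\varphi-\Gamma\ge\varphi^2/(3\pi)$ and $\Gamma^2\ge\varphi^2(1-8\varphi/\pi^3)$. Using $(1-y)^{-1/2}\le1+y$ on $[0,\frac12]$, we obtain
\begin{equation}\label{eq:step}
\frac1{3\pi}\le\frac1{\Gamma(\varphi)}-\frac1\varphi\le\frac1\pi,
\qquad\text{and thus}\qquad
\frac{\pi}{l+2}\le\Gamma^l(\pi/2)\le\frac{3\pi}{l+6}.
\end{equation}
Equation~\eqref{eq:angle} also gives $\Gamma(\varphi)=\varphi-\varphi^2/(3\pi)+O(\varphi^3)$, so $l\varphi_l\to3\pi$ for every $\varphi_0>0$. The recursion $k_{l+1}=(1-\varphi_l/\pi)k_l+\cos\varphi_{l+1}$ then yields $|k_{l+1}-\frac{l+1}4|\le|k_l-\frac l4|+o(1)$. Since $k_L(0)=L+1$, we recover the known limits
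\begin{equation}\label{eq:limit}
\tfrac4{3L}\,\Theta(x,y)\to1_{x=y}+\tfrac13,\qquad\kappa(x,y)\to1\qquad(L\to\infty).
\end{equation}

As a function of $t=\cos\varphi$, the factor $1-\varphi/\pi=\frac12+\frac1\pi\arcsin t$ is a power series with nonnegative coefficients. So is its antiderivative $\cos\Gamma$, which equals $1/\pi$ at $t=0$. By composition, the same holds for $\kappa$ and for $\tilde k_L(t):=k_L(\arccos t)$. In particular, $\tilde k_L$ is convex on $[0,1]$. By the chain rule, the linear coefficient of $\kappa$ is positive.

\begin{prp}\label{prp:kernel}
If $L\ge200\,\U/\lambda$, then \eqref{eq:decomp} holds, and the square block $B_\X$ of rows in $\X$ is symmetric. In particular, $\|B\|\le\lambda/10$.
\end{prp}

\begin{proof}
On $[0,\pi/2]$, all factors in \eqref{eq:kernels} are nonincreasing and lie in $[0,1]$. On this interval $k_L$ is therefore nonincreasing and nonnegative, and $k_{L+1}\le k_L+1$. Moreover,
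\begin{equation}\label{eq:shift}
k_{L}(\varphi)-k_{L-1}(\Gamma(\varphi))=\cos\varphi\prod_{j=0}^{L-1}(1-\varphi_j/\pi),
\end{equation}
which lies in $[0,1]$ for $\varphi\le\pi/2$ and in $[-1,0]$ otherwise. Put $b_L=k_L(\pi/2)$. By \eqref{eq:step},
\[
0\le b_L\le\sum_{l=1}^L\frac{l+1}{L+1}\le\frac{L+2}2 .
\]
For $\varphi\in(0,\pi/2]$, let $i=\lceil3\pi/\varphi\rceil-6\ge0$, so that $\Gamma^i(\pi/2)\le\varphi$. Then
\begin{equation}\label{eq:sandwich}
b_L\le k_L(\varphi)\le k_L(\Gamma^i(\pi/2))\le k_{L+i}(\pi/2)\le b_L+i\le b_L+3\pi/\varphi-5 .
\end{equation}

\emph{Nonnegative inner products.} Set $b=b_L$. We claim that $0\le k_L(\varphi)-b\le3\pi\cos\varphi/\varphi$ on $(0,\pi/2]$. For $\varphi\le\pi/3$, this follows from \eqref{eq:sandwich} and $3\pi(1-\cos\varphi)/\varphi\le\pi^2/2<5$. For $\varphi\ge\pi/3$, convexity of $\tilde k_L$ and \eqref{eq:sandwich} with $i=3$ give
\[
k_L(\varphi)-b\le2\cos\varphi\,\bigl(k_L(\pi/3)-b\bigr)\le6\cos\varphi\le3\pi\cos\varphi/\varphi .
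\]

\emph{Some inner product is negative.} Now $\U\ge\frac12$, so $L\ge100$. Set $b=b_{L-1}-1$. The last two terms of $b_{L-1}$ involve only angles below $\pi/4$ and sum to more than $1$, so $b\ge0$. We claim that $0\le k_L(\varphi)-b\le3\pi/\varphi$ on $(0,\pi]$. For $\varphi\le\pi/2$, \eqref{eq:shift} and \eqref{eq:sandwich} give $b_{L-1}\le k_L(\varphi)\le b_{L-1}+3\pi/\varphi-4$. For $\varphi>\pi/2$ we have $\Gamma(\varphi)\ge\arccos(1/\pi)>3\pi/8$. Applying \eqref{eq:sandwich} at $\Gamma(\varphi)$, where $i\le2$, and then \eqref{eq:shift} gives $b_{L-1}-1\le k_L(\varphi)\le b_{L-1}+2$. This proves the claim.

In both cases, take $a_L=L+1-b\ge L/2$ and $\rho=b/a_L$. Put $B_{yx}=(\Theta(y,x)-b)/a_L$ for $y\ne x$, and $B_{xx}=0$. The angle between $x$ and $y$ is at least $|x-y|$, so $\|B\|\le3\pi\,\U/a_L\le6\pi\,\U/L\le\lambda/10$.
\end{proof}

\subsection{Learning Dynamics with a General Backup}\label{app:dynamics}

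Fix $t_1>0$ and put $\mu=\lambda^2/4$. For a function $p$ on $(-\infty,t_1]$ and a lag $h>0$, define
\[
[p]_h=\sup_{s\le t_1-h}e^{\mu s}\,\|p(s+h)-p(s)\| .
\]
The next lemma is the source of the square root in the depth threshold.

\begin{lem}\label{lem:km}
Let $y$ be bounded, measurable and zero at negative times, and let $v(t)=\int_0^\infty e^{-b}y(t-b)\,db$. Suppose that $A,A'\ge0$ and $[y]_h\le\gamma[v]_h+A+A'h$ for all $h>0$. Then
\[
[v]_h\le\Bigl(\frac{4A}{3\lambda}+\frac{2A'}{\lambda^2}\Bigr)h\qquad\text{for all }h>0 .
\]
\end{lem}

\begin{proof}
From $v(s+h)=e^{-h}v(s)+\int_0^he^{a-h}y(s+a)\,da$ we get
\[
v(s+h)-v(s)=\int_0^h\!\!\int_0^\infty e^{a-h}e^{-b}\bigl(y(s+a)-y(s-b)\bigr)\,db\,da .
\]
Let $\nu=1-\mu$, and define the positive linear operator
\[
\K F(h)=\int_0^h\!\!\int_0^\infty e^{a-h}e^{-\nu b}F(a+b)\,db\,da .
\]
Since $e^{\mu s}\|y(s+a)-y(s-b)\|\le e^{\mu b}[y]_{a+b}$, the function $V(h)=[v]_h$ satisfies $V\le\K(\gamma V+A+A'\,\mathrm{id})$. Direct integration gives
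\[
\K1(h)=\frac{1-e^{-h}}\nu,\qquad
\K\,\mathrm{id}(h)\le\frac h{\nu^2},\qquad
\K e^{-\lambda\,\cdot}(h)=\frac{e^{-\lambda h}-e^{-h}}{(1-\lambda)(\nu+\lambda)}\ge\frac{e^{-\lambda h}-e^{-h}}{\gamma}.
\]
For $F(h)=1-e^{-\lambda h}$, it follows that $\gamma\K F\le F-(\nu-\gamma)\K1$. Note that $\nu-\gamma=\frac34\lambda^2$ and $\nu^2-\gamma\ge\frac12\lambda^2$. Hence
\[
W(h)=\frac{A}{\nu-\gamma}\,F(h)+\frac{A'}{\nu^2-\gamma}\,h
\]
satisfies $\K(\gamma W+A+A'\,\mathrm{id})\le W$, and so $V-W\le\gamma\K(V-W)$. The number $D=\sup_h\max(V(h)-W(h),0)/h$ is finite because $v$ is Lipschitz. It satisfies $D\le\gamma D/\nu^2$, so $D=0$. Finally, $F(h)\le\lambda h$.
\end{proof}

\begin{prp}\label{prp:stable}
Let $T$ be a backup and $\rho\ge0$. Let $B\ge0$ entrywise, with $B_\X$ symmetric and $\varepsilon:=\|B\|\le\lambda/10$. Suppose that a Lipschitz path $q:[0,t_1]\to\R^{\Xb}$ satisfies
\[
\dot q_t=(I+\rho J+B)\,\delta_t+\xi_t\quad\text{a.e.},\qquad\delta_t=\delta_T(q_t).
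\]
Put $S=\sup_te^{\mu t}\|\delta_t\|$ and $\Xi=\operatorname*{ess\,sup}_te^{\mu t}\|\xi_t\|$. Then $S\le9\|\delta_0\|/\lambda+48\,\Xi/\lambda^2$.
\end{prp}

\begin{proof}
Replacing $T$ by the backup $T(q_0+\cdot)-(q_0)_\X$, we may assume $q_0=0$, so that $T0=\delta_0$. We may also assume $e^{\mu t}\|\xi_t\|\le\Xi$ for every $t$. Let $c(t)=\int_0^t\delta$ and $E(t)=\int_0^t\xi$. All functions of time are extended by zero to $t<0$. Then $[c]_h\le Sh$ and $[E]_h\le\Xi h$.

\emph{Step 1: removing the shared bias.} Put $p=Ic+Bc+E$, so that $q=p+\rho(\one^\top c)\one$. By the shift property of $T$,
\[
\delta=Tp-p_\X-\lambda^2\rho\,(\one^\top c)\one .
\]
Define a scalar function $\omega$ and shifted values by
\[
\dot\omega=-\lambda^2\omega+\lambda^2\rho\,\one^\top c,\quad\omega(0)=0,\qquad\bar v=p+\omega\one,\qquad v=\bar v_\X .
\]
Then $T\bar v-v=Tp-p_\X-\lambda^2\omega\one=\delta+\dot\omega\one$ for $t\ge0$. Also $\dot v=\delta+B_\X\delta+\xi_\X+\dot\omega\one$. Therefore $\dot v+v=y$ a.e., where
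\begin{equation}\label{eq:y}
y=(T\bar v-T0)+1_{t\ge0}\,\bigl(\delta_0+B_\X\delta+\xi_\X\bigr).
\end{equation}
Thus $v$ and $y$ are related as in Lemma~\ref{lem:km}. We record the identity
\begin{equation}\label{eq:c}
c+B_\X c=v-\omega\one-E_\X .
\end{equation}

\emph{Step 2: the shift averages past values.} Let $w\in\R^\X$ solve $w+B_\X w=\one$. Then $\|w-\one\|\le\varepsilon/(1-\varepsilon)<1$, so $w\ge0$. By symmetry of $B_\X$ and \eqref{eq:c}, $\one^\top c=w^\top(v-\omega\one-E_\X)$. With $\beta=\lambda^2\rho\,\one^\top w\ge0$, solving the equation for $\omega$ gives
\[
\omega(t)=\lambda^2\rho\int_0^\infty e^{-(\lambda^2+\beta)b}\;w^\top(v-E_\X)(t-b)\,db .
\]
Consequently,
\begin{equation}\label{eq:omega}
[\omega]_h\le\frac{\beta}{\lambda^2+\beta-\mu}\,\bigl([v]_h+\Xi h\bigr)\le[v]_h+\Xi h .
\end{equation}

\emph{Step 3: inputs outside the data.} Let $o\in\Xb\setminus\X$, and let $B_o$ be the corresponding row of $B$. Inserting \eqref{eq:c} into $\bar v_o=\omega+B_oc+E_o$ gives
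\[
\bar v_o=(1-B_o\one)\,\omega+B_o(v-E_\X)-B_oB_\X c+E_o .
\]
The first two terms form a convex combination of $\omega$ and the coordinates of $v-E_\X$. By \eqref{eq:omega}, we conclude that $[\bar v]_h\le[v]_h+(\varepsilon^2S+2\Xi)h$.

\emph{Step 4: closing the estimate.} By \eqref{eq:y} and Step 3, Lemma~\ref{lem:km} applies with
\[
A=\|\delta_0\|+2\varepsilon S+2\Xi,\qquad A'=\varepsilon^2S+2\Xi .
\]
Here the increment of $1_{t\ge0}\delta_0$ between $s$ and $s+h$ vanishes unless $s<0$, and then $e^{\mu s}\le1$. From \eqref{eq:c} and \eqref{eq:omega}, $[c]_h\le2[v]_h+(\varepsilon S+2\Xi)h$. Since $\dot c=\delta$ is continuous on $[0,t_1]$, we have $S\le\liminf_{h\to0}[c]_h/h$. Hence
\[
S\le\frac8{3\lambda}\|\delta_0\|+\Bigl(\frac{16\varepsilon}{3\lambda}+\frac{4\varepsilon^2}{\lambda^2}+\varepsilon\Bigr)S+\Bigl(\frac{16}{3\lambda}+\frac8{\lambda^2}+2\Bigr)\Xi .
\]
The coefficient of $S$ is at most $0.68$, and that of $\Xi$ is at most $46/(3\lambda^2)$. Rearranging proves the claim.
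\end{proof}

Let $\mathcal T$ be the set of all backups in case (i) of Theorem~\ref{thm:main}. In case (ii), let it be the set of backups $q\mapsto r'+\gamma Pq$ with $r'\in\R^\X$.

\begin{prp}\label{prp:psi}
In either case, there are $K\ge1$ and $\mu_*>0$ such that, for all $T\in\mathcal T$, all $t_1>0$ and all Lipschitz paths $q$ on $[0,t_1]$,
\begin{equation}\label{eq:iss}
\sup_te^{\mu_*t}\|\delta_T(q_t)\|\le K\|\delta_T(q_0)\|+K\operatorname*{ess\,sup}_te^{\mu_*t}\bigl\|\dot q_t-\Theta_{\Xb\X}\,\delta_T(q_t)\bigr\| .
\end{equation}
For every $T\in\mathcal T$, the map $\Psi_T$ is well defined and Lipschitz on functions on $\Xb\cup\XT$.
\end{prp}

\begin{proof}
In case (i), combine Propositions~\ref{prp:kernel} and~\ref{prp:stable} and rescale time by $a_L$. This gives $\mu_*=a_L\lambda^2/4\ge(1-\gamma)L/8$. In case (ii), $\dot\delta=-\Delta_P\delta-A_P(\dot q-\Theta_{\Xb\X}\delta)$. Variation of constants gives \eqref{eq:iss} for any positive $\mu_*$ below the real parts of the eigenvalues.

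Fix $q$ and solve the Lipschitz equation $\dot c=\delta_T(q+\Theta_{\cdot\X}c)$. By \eqref{eq:iss}, $\dot c$ decays exponentially. So $c$ converges to a vector for which the TD error is zero.

For uniqueness, note that each coordinate of $Tq_1-Tq_2$ lies between $\gamma\min(q_1-q_2)$ and $\gamma\max(q_1-q_2)$. Hence $Tq_1-Tq_2=\gamma P'(q_1-q_2)$ for some stochastic matrix $P'$, where we take $P'=P$ in case (ii). Apply \eqref{eq:iss} to the backups $r'+\gamma P'$ and their unperturbed paths from zero, for which $\delta_t=e^{-t\Delta_{P'}}r'$. This gives $\|e^{-t\Delta_{P'}}\|\le Ke^{-\mu_*t}$, and by integration $\|\Delta_{P'}^{-1}\|\le K/\mu_*$. Therefore
\[
\|c-c'\|\le(K/\mu_*)\,\bigl\|\delta_T(q+\Theta_{\cdot\X}c)-\delta_T(q+\Theta_{\cdot\X}c')\bigr\|\qquad\text{for all }c,c' .
\]
The solution $c(q)$ is thus unique. Since $\delta_T$ is $2$-Lipschitz, the same bound gives $\|c(q)-c(q')\|\le(2K/\mu_*)\|q-q'\|$.
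\end{proof}

\subsection{From Kernel Dynamics to Finite Networks}\label{app:width}

Let $\partial f_k(x,\theta)$ be the convex hull of all vectors that backpropagation can return when each ReLU derivative at zero is assigned a value in $[0,1]$. In \eqref{eq:train}, $\nabla f_k(x,\theta)$ may be any element of this set. The flow is then a differential inclusion whose right side is upper semicontinuous with nonempty compact convex values. Absolutely continuous solutions exist and can be continued as long as they stay bounded \citep[Chapter~2]{aubin1984}. We consider maximal solutions.

For an absolutely continuous scalar function $z$, we have $\frac d{dt}\max(z,0)=1_{z>0}\,\dot z$ a.e. Along any absolutely continuous parameter path, it follows that $\frac d{dt}f_k(x,\theta_t)=\langle v,\dot\theta_t\rangle$ for a.e.\ $t$, with some $v\in\partial f_k(x,\theta_t)$.

\begin{lem}\label{lem:wide}
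Fix $R>0$. Let $\eta_n(R)$ be the supremum of
\[
|v-\nabla f_k(x,\theta_0)|+\bigl|\langle\nabla f_k(x,\theta_0),\nabla f_{k'}(y,\theta_0)\rangle-1_{k=k'}\Theta(x,y)\bigr|
\]
over all heads $k,k'$, all $x,y\in\Xb\cup\XT$, all $|\theta-\theta_0|\le R$ and all $v\in\partial f_k(x,\theta)$. Then $\eta_n(R)\to0$ in probability.
\end{lem}

\begin{proof}
Fix $x$ and $k$. A subscript $0$ marks initial values, and all $O_P$ bounds are uniform over the ball. With probability tending to one, no initial preactivation is zero. Backpropagation computes
\[
\beta^{L+1}=e_k,\qquad p^l=(W^{l+1})^\top\beta^{l+1},\qquad\beta^l=\sqrt{2/n}\,D^lp^l,
\]
where $D^l$ is the diagonal matrix of ReLU derivatives. The gradient with respect to $W^l$ is $\beta^l(h^{l-1})^\top$. All weight matrices have spectral norm $O_P(\sqrt n)$, and $|h_0^l|\to1$ by \eqref{eq:init}. Induction over the layers gives
\[
|\beta^l|=O_P(1),\qquad|z^l-z_0^l|=O_P(1),\qquad|h^l-h_0^l|=O_P(n^{-1/2}).
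\]
It also shows that the initial Jacobian $H_x$ of $h^L(x)$ in the hidden weights has spectral norm $O_P(n^{-1/2})$.

Given $h_0^{l-1}$, the entries of $z_0^l$ are independent $\mathcal N(0,|h_0^{l-1}|^2)$. An entry of $D^l$ can differ from that of $D_0^l$ only if $|z^l_{0,i}|\le n^{-1/3}$ or $|z^l_i-z^l_{0,i}|>n^{-1/3}$. There are $O_P(n^{2/3})$ indices of either kind.

Next, $\|p_0^l\|=O_P(\sqrt{\log n})$. Indeed, homogeneity gives $\langle p_0^l,h_0^l\rangle=f_k(x,\theta_0)=O_P(1)$, which bounds the component along $h_0^l$. Let $\Pi$ be the projection orthogonal to $h_0^l$. Given $h_0^l$, the matrix $W_0^{l+1}\Pi$ is independent of $z_0^{l+1}$ and of the later weights, which together determine $\beta_0^{l+1}$. So $\Pi p_0^l$ is conditionally a centered Gaussian vector with coordinate variances at most $|\beta_0^{l+1}|^2$, and the bound follows.

Combining these estimates,
\[
|\beta^l-\beta_0^l|\le\sqrt{2/n}\,\bigl(|(D^l-D_0^l)p_0^l|+|p^l-p_0^l|\bigr)\le O_P\bigl(n^{-1/6}\sqrt{\log n}\bigr)+O_P(1)\,|\beta^{l+1}-\beta_0^{l+1}| .
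\]
Backward induction shows that the first term in $\eta_n(R)$ vanishes. For $k=k'$, the second term vanishes by \eqref{eq:init}. For $k\ne k'$, the inner product is the bilinear form $H_xH_y^\top$ evaluated at two independent Gaussian rows of $W_0^{L+1}$. Given the hidden weights, its second moment is the squared Frobenius norm of $H_xH_y^\top$, which is $O_P(1/n)$.
\end{proof}

\begin{prp}\label{prp:transfer}
Assume (i) or (ii). Train head $k$ with a backup $T_k\in\mathcal T$, which may be random and depend on $n$, and suppose that the initial TD errors are $O_P(1)$. There is $\alpha_0>0$, independent of $n$ and of the $T_k$, such that the following holds with probability tending to one. Every trajectory of the flow, and of minibatch training with $0<\alpha\le\alpha_0$, converges exponentially fast to a point $\theta_\infty$ with zero TD error, and on $\Xb\cup\XT$
\begin{equation}\label{eq:span}
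f_k(\cdot,\theta_\infty)=f_k(\cdot,\theta_0)+\Theta_{\cdot\X}\,c_k+o_P(1)\qquad\text{for some }c_k\in\R^\X .
\end{equation}
\end{prp}

\begin{proof}
Let $\delta_t$ collect the TD errors of all heads. Fix $D\ge1$, and work on the event that $\|\delta_0\|\le D$ and $\eta:=\eta_n(R)\le1$. The radius $R$ is chosen below. Constants $C$ do not depend on $n$, $D$, $R$, $\alpha$ or the $T_k$. On the ball of radius $R$, all gradients are bounded by $C$, so the TD errors are $C$-Lipschitz in $\theta$.

For the flow, put $d_t=\delta_t$. For minibatch training, let $\theta_{j\alpha}$ be the parameters after $j$ epochs, and interpolate linearly. Let $d_t$ list the TD errors that are used during the current epoch, one for each pair $(k,x)$.

Suppose that an epoch starts within $R/2$ of $\theta_0$, with TD errors of norm $e\le2KD$. Take $\alpha_0$ small and $R/D$ large. By induction over the batches, each iterate of the epoch is within $C\alpha e$ of the starting point, and hence in the ball. Its TD errors differ from those at the start by at most $C\alpha e\le e/2$. The same holds on the interpolating segment. So $\|d_t-\delta_t\|\le C\alpha\|\delta_t\|$ during this epoch.

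In both procedures, $\dot\theta_t=\sum_{k,x}d_{t,k,x}v_{k,x}$, where each $v_{k,x}$ is a gradient at a point of the ball. The chain rule and the definition of $\eta$ give, on $\Xb\cup\XT$,
\begin{equation}\label{eq:approx}
|\dot\theta_t|\le C\|\delta_t\|,\qquad
\Bigl\|\frac d{dt}f_k(\cdot,\theta_t)-\Theta_{\cdot\X}\,d_{t,k}\Bigr\|\le C\eta\,\|\delta_t\| .
\end{equation}
For the flow, let $t_1$ be any finite time up to the first exit from the ball, and set $\alpha=0$. For minibatches, let $t_1$ be the end of an epoch such that it and all earlier epochs started as above. Apply \eqref{eq:iss} to each head and take the maximum. For $S=\sup_{t\le t_1}e^{\mu_*t}\|\delta_t\|$, this yields $S\le KD+C(\eta+\alpha)S$.

Once $\eta$ and $\alpha_0$ are below a constant, we get $S\le2KD$, and so $|\theta_t-\theta_0|\le C_1D$ on $[0,t_1]$ for a constant $C_1$. Choose $R\ge4C_1D$. Then the flow never leaves the ball, and by induction every epoch starts as required. Thus $\|\delta_t\|\le2KDe^{-\mu_*t}$ for all $t$, and the parameters converge exponentially fast. Integrating \eqref{eq:approx} gives \eqref{eq:span} with $c_k=\int_0^\infty d_{t,k}\,dt$ and an error of at most $CD\eta_n(R)$. Let $n\to\infty$, using Lemma~\ref{lem:wide}, and then let $D\to\infty$.
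\end{proof}

\subsection{Post-Training Distributions}\label{app:laws}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prp:psi} shows that $\Psi_T$ is well defined, and Proposition~\ref{prp:transfer} gives convergence. The left side of \eqref{eq:span} has zero TD error. By uniqueness,
\[
f_k(\cdot,\theta_\infty)=\Psi_T\bigl(f_k(\cdot,\theta_0)+o_P(1)\bigr).
\]
Part (a) follows from the continuity of $\Psi_T$ and the convergence of the initial heads. For policy evaluation, solving $\delta_T(q+\Theta_{\cdot\X}c)=0$ gives
\begin{equation}\label{eq:affine}
\Psi_T(q)=q+\Theta_{\cdot\X}\Delta_P^{-1}(r-A_Pq).
\end{equation}
Taking $q=G$ proves (b).

For (c), let $\Psi_\pi$ be the map \eqref{eq:affine} for $P_\pi$, which exists by (i). On $\mathcal C_\pi$, the backup \eqref{eq:control} agrees with $r+\gamma P_\pi$. So if either of $\Psi_T(G)$ and $\Psi_\pi(G)$ lies in $\mathcal C_\pi$, it has zero TD error for both backups, and by uniqueness the two coincide. The events $\{\Psi_T(G)\in E\cap\mathcal C_\pi\}$ and $\{\Psi_\pi(G)\in E\cap\mathcal C_\pi\}$ are therefore equal. The cones partition $\R^{\XT}$, so summing over $\pi$ and using (b) proves (c).
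\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:uvu}]
Write $f_0=f(\cdot,\theta_0)$ for the initialization of the reference network. Training $\bar Q$ with $T$ means training $f$ with the backup $q\mapsto T(q-f_0)+(f_0)_\X$. This backup lies in $\mathcal T$, and its initial TD error is $T0$. By Proposition~\ref{prp:transfer}, with probability tending to one, $T\bar Q=\bar Q_\X$ and $\bar Q=\Theta_{\cdot\X}c+o_P(1)$ for some $c$. In particular, $\bar Q\to\Psi_T(0)$ in probability.

The maps \eqref{eq:uvu} also lie in $\mathcal T$. Let $u_k^0$ be the initial online heads. Their TD errors are at most $2\|u_k^0-g_k\|=O_P(1)$. With $Q_k=\bar Q+\epsilon_k/\sqrt2$, we have $\delta_{T_k}(u_k)=\sqrt2\,\delta_T(Q_k)$. Proposition~\ref{prp:transfer} shows that after training $\delta_T(Q_k)=0$, and that $Q_k=(u_k^0-g_k)/\sqrt2+\Theta_{\cdot\X}c_k'+o_P(1)$ for some $c_k'$. Hence
\[
Q_k=\Psi_T\bigl((u_k^0-g_k)/\sqrt2+o_P(1)\bigr).
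\]
The arguments converge jointly to independent copies of $G$, which proves the first claim. For policy evaluation, the functions $\epsilon_k/\sqrt2$ converge to independent copies of the centered Gaussian $\Psi_T(G)-\Psi_T(0)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:exit}]
The linear part of \eqref{eq:affine} does not change when $\Theta$ is rescaled. The matrix $A_P(I+\frac13J)$ is invertible, by Proposition~\ref{prp:stable} with $B=0$ and the argument in Proposition~\ref{prp:psi}. By \eqref{eq:limit}, the linear part converges to the corresponding map $\Phi$ for the kernel $I+\frac13J$, and $\kappa$ converges to the all-ones matrix. Hence $\sigma_Q(x)\to|(\Phi\one)(x)|$.

Let $b=\bigl(1+\frac13\sum_{y\in\X}(1-\psi(y))\bigr)^{-1}$ and $c=b(\psi_\X-\one)$. Then $1+\frac13\one^\top c=b$. Since $\psi=1$ outside $\X$, we get $\one+(I+\frac13J)c=b\psi$. Conditioning on the first transition gives $A_P\psi=0$. By uniqueness, $\Phi\one=b\psi$.
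\end{proof}

\subsection{Divergence Below the Threshold}\label{app:lower}

In this subsection, $c$ and $C$ denote positive absolute constants.

\begin{lem}\label{lem:slope}
For $L\ge1$ and $\varphi\in(0,\pi/2]$,
\[
-k_L'(\varphi)\ge\frac{c\,L^2}{(1+L\varphi)^2},\qquad0<L+1-k_L(\varphi)\le\frac{8L^2\varphi}{1+L\varphi}.
\]
\end{lem}

\begin{proof}
Every factor in \eqref{eq:kernels} lies in $[0,1)$ and is at least $1-\varphi$. Hence $0<L+1-k_L\le(L+1)\min(1,(L+1)\varphi)$, which gives the second claim.

We have $\Gamma'=(1-\varphi/\pi)\sin\varphi/\sin\Gamma$ and $\varphi/\Gamma=1+\varphi/(3\pi)+O(\varphi^2)$. It follows that $\Gamma'\varphi^2/\Gamma^2=1+O(\varphi^2)$. This ratio is positive and continuous on $(0,\pi/2]$, so it is at least $e^{-C\varphi^2}$. By \eqref{eq:step}, $\sum_j\varphi_j^2\le C$ and $\varphi_j\ge\varphi/(1+j\varphi)$. The chain rule now gives
\[
\frac{d\varphi_j}{d\varphi}\ge c\Bigl(\frac{\varphi_j}{\varphi}\Bigr)^2\ge\frac c{(1+L\varphi)^2}\qquad(j\le L).
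\]
Let $L\ge2$. All terms of \eqref{eq:kernels} are nonincreasing, so we may keep only those with $\lfloor L/2\rfloor\le l<L$ and differentiate only their products. For these terms, $\cos\varphi_l\ge1/\pi$, and the product is at least $\prod_{j=l}^{L-1}\frac{j+3}{j+6}\ge\frac18$. Term $l$ thus contributes at least $c(L-l)/(1+L\varphi)^2$ to $-k_L'$. Summing over $l$ proves the first claim. For $L=1$, we have $-k_1'\ge(1-\varphi/\pi)\sin\varphi+\frac1\pi\cos\varphi\ge\frac1\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The dataset.} Let $m=4\lceil\pi/(2\lambda)\rceil$ and $\vartheta=2\pi/m$. Let $p\ge4$ be an integer, chosen below. There are $N=m(p+1)$ inputs $x_{j,i}$, with $j\in\mathbb Z/m\mathbb Z$ and $0\le i\le p$. The transitions are
\[
x_{j,0}\to x_{j+1,0},\qquad x_{j,i}\to x_{j-m/4,\,0}\quad(i\ge1).
\]
For $\sigma\in(0,1)$, put $s=\sqrt{1-\sigma}$ and $\tau=\sigma s^2/2$. With orthonormal vectors $e,e',e'',e_{j,i}$, define the unit vectors
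\[
x_{j,i}=\sqrt\sigma\,e+\sqrt\tau\,\bigl(\cos(j\vartheta)\,e'+\sin(j\vartheta)\,e''\bigr)+\sqrt{1-\sigma-\tau}\;e_{j,i}.
\]
Two distinct inputs have inner product $\sigma+\tau\cos((j-j')\vartheta)\in[\sigma/2,3\sigma/2]$. Their distance lies in $[s,\sqrt3s]$, and their angle lies in $[s,\min(3s,\pi/2)]$. Hence
\[
\frac{(N-1)\sigma}{2\sqrt3\,s}\le\U\le\frac{3N\sigma}{2s}.
\]
The crowding is continuous in $\sigma$, so we can choose $\sigma$ with $\U=U$. This choice does not depend on $L$.

\emph{An invariant plane.} Define
\[
a=L+1-\tilde k_L(\sigma+\tau)>0,\qquad h=\frac1a\sum_j\tilde k_L(\sigma+\tau\cos j\vartheta)\cos j\vartheta .
\]
Since $\sum_j\cos j\vartheta=0$ and $\sum_j\cos^2j\vartheta=m/2$, the mean value theorem gives $ah\ge\frac{m\tau}2\min_{|t-\sigma|\le\tau}\tilde k_L'(t)$. Moreover, $\tilde k_L'(\cos\varphi)\ge-k_L'(\varphi)/\varphi$. Lemma~\ref{lem:slope} and $pm\ge N/2$ now give, for an absolute constant $c_1>0$,
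\begin{equation}\label{eq:gain}
ph\ge c\,pm\,\sigma s^2\cdot\frac{L^2}{s(1+Ls)^2}\cdot\frac{1+Ls}{L^2s}\ge\frac{c_1N\sigma}{1+Ls}.
\end{equation}
Let $\zeta=e^{\mathrm i\vartheta}$ and $Z=1-\gamma\zeta$. Consider the vectors that equal $\zeta^jv_1$ at $x_{j,0}$ and $\zeta^jv_2$ at $x_{j,i}$ for $i\ge1$. They form a plane that is invariant under $\Theta_{\X\X}$ and under $P$. Since $\zeta^{-m/4}=-\mathrm i$, the matrix $\Delta_P/a=(I-\gamma P)\Theta_{\X\X}/a$ acts on $(v_1,v_2)$ as
\[
\begin{pmatrix}Z&0\\ \mathrm i\gamma&1\end{pmatrix}
\begin{pmatrix}1+h&ph\\ h&1+ph\end{pmatrix}.
\]
The trace of this product is $Z(1+h)+1+ph+\mathrm i\gamma ph$, and its determinant is $Z(1+h+ph)\ne0$. Its eigenvalues $\nu_1,\nu_2$ therefore satisfy
\begin{equation}\label{eq:recip}
(1+h+ph)\,|Z|^2\operatorname{Re}\Bigl(\frac1{\nu_1}+\frac1{\nu_2}\Bigr)=(1+h)|Z|^2+(1+ph)(1-\gamma\cos\vartheta)-ph\,\gamma^2\sin\vartheta .
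\end{equation}

\emph{An unstable eigenvalue.} Since $\lambda^2\le0.1$, we have $0.83\lambda\le\vartheta\le\lambda$. It follows that
\[
|Z|^2\le\lambda^4+\gamma\lambda^2=\lambda^2,\qquad1-\gamma\cos\vartheta\le1.5\lambda^2\le0.48\lambda,\qquad\gamma^2\sin\vartheta\ge0.66\lambda .
\]
So the right side of \eqref{eq:recip} is at most $\lambda\bigl((2.5+h)\lambda-0.18ph\bigr)\le\lambda(2.5\lambda-0.1ph)$, where we used $p\ge4$. If $ph>25\lambda$, then one of $\nu_1,\nu_2$ has negative real part.

Choose $p>50/c_1$ and $c_*=c_1/200$, and let $1\le L\le c_*U/\lambda$. If $Ls\ge\frac12$, then \eqref{eq:gain} gives
\[
ph\ge\frac{c_1N\sigma}{3Ls}\ge\frac{2c_1U}{9L}>25\lambda .
\]
If $Ls<\frac12$, then $\sigma>\frac34$, and $ph\ge c_1N/2>25$. In both cases, $\Delta_P$ has an eigenvalue $\nu$ with negative real part.

\emph{Divergence.} Fix $t$ and $D$, and suppose that $\|\delta_0\|\le D$ and $\eta_n(R)\le1$. The estimate \eqref{eq:approx} for the flow does not use stability. While the flow is in the ball of radius $R$, it gives $\|\dot\delta+\Delta_P\delta\|\le C_2\eta_n(R)\|\delta\|$, where $\Delta_P$ acts on each head and $C_2$ does not depend on $n$, $D$ or $R$. By Gr\"onwall's inequality, the TD errors and the parameter displacement on $[0,t]$ are bounded independently of $n$ and $R$. For large $R$ the flow thus stays in the ball up to time $t$. Variation of constants and Lemma~\ref{lem:wide}, followed by $D\to\infty$, give $\delta_t-e^{-t\Delta_P}\delta_0\to0$ in probability. For each head, $\delta_0$ converges in distribution to $r-A_PG$.

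The inputs are linearly independent, and $\kappa$ is a power series in their inner products with nonnegative coefficients and a positive linear term. By the Schur product theorem, $\kappa_{\X\X}$ is positive definite. As $A_P=I-\gamma P$ is invertible, $r-A_PG$ has a density. Let $\ell^*$ be a left eigenvector of $\Delta_P$ for $\nu$. Then $\ell^*(r-A_PG)\ne0$ almost surely, and
\[
\bigl|\ell^*e^{-t\Delta_P}(r-A_PG)\bigr|=e^{-t\operatorname{Re}\nu}\,\bigl|\ell^*(r-A_PG)\bigr|
\]
grows exponentially in $t$.
\end{proof}

\end{document}
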